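# Weak Majorization Decides Which Anisotropic Power Laws a Lipschitz Flow Can Match

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz map cannot make the heaviest tail of a distribution heavier, but it can fatten one direction at the expense of another. We determine the rate of exchange. Consider densities on $\mathbb R^d$ comparable to $(1+\sum_j|x_j|^{1/\xi_j})^{-1-\sum_j\xi_j}$, with all $\xi_j>0$. A Lipschitz homeomorphism carries a base with exponents $\xi$ to within constant factors of a target with exponents $\eta$ if and only if $\xi$ weakly majorizes $\eta$. We then treat scale mixtures whose scales are products of nonnegative powers of independent Pareto variables. For these, a minimax formula gives the best moment exponent that importance weights can have under Lipschitz maps. Invertible maps attain this exponent when the target has a single mixing variable. Finally, we consider arbitrary densities that vary by bounded factors on unit balls, with the target bounded below by a power law. We give a criterion for some Lipschitz map, not necessarily invertible, to produce bounded weights. Its necessary and sufficient forms differ by a factor $R^\delta$ at radius $R$, for any $\delta>0$.

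## 1 Introduction

A flow based model draws $X$ from a base density $p$ and outputs $f(X)$, where $f$ is a learned invertible map. The output has density

$$f_*p(y)=p(f^{-1}(y))\,|\det Df^{-1}(y)|.$$

Many architectures make $f$ Lipschitz, so the base limits the tails that the model can have. Jaini et al. [8] therefore proposed Student-$t$ bases. Liang, Hodgkinson and Mahoney [11] observed that tails can differ between directions, and introduced anisotropic tail-adaptive flows (ATAF), with one tail parameter per coordinate.

These works leave open which anisotropic targets a given base can reach. Comparing tail indices coordinate by coordinate does not answer the question, because a flow can fold a long direction into a short one. Comparing only the heaviest tails does not answer it either.

We show that the relevant order is majorization. Let $\xi_1\ge\dots\ge\xi_d$ and $\eta_1\ge\dots\ge\eta_d$ be the *reciprocal* tail indices of two anisotropic power laws (Section 3.1). A Lipschitz flow takes the first to within constant factors of the second exactly when

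$$\eta_1+\dots+\eta_k\le\xi_1+\dots+\xi_k\qquad(k=1,\dots,d).$$

This is Theorem 4. The inequality for $k=1$ is the familiar Lipschitz barrier, and the one for $k=d$ compares volumes. The others do not follow from these two, and there is no further obstruction.

For scale mixtures with several Pareto mixing variables, the vector $\xi$ becomes a polytope. The two polytopes determine the optimal integrability of importance weights over all Lipschitz maps (Theorems 1 and 3). The positive half of that result rests on a criterion that needs no parametric form, only local flatness of both densities and a power-law lower bound on the target (Theorem 2). The maps in Theorems 2 and 3 need not be invertible.

## 2 Background: flows and importance weights

Throughout, $d\ge2$, and we use the same letter for a density and its measure. We write $F\lesssim G$ if $F\le CG$, and $F\asymp G$ if both $F\lesssim G$ and $G\lesssim F$. Constants may depend on the fixed densities and parameters, but never on the point or the scale. The total mass of a measure $\mu$ is $\|\mu\|$.

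**Definition 2.1.** A *generator* is a Lipschitz map $g:\mathbb R^d\to\mathbb R^d$. A *flow* is a generator that is a locally bi-Lipschitz homeomorphism. If the target $q$ is absolutely continuous with respect to $g_*p$, the *importance weight* is $w=dq/d(g_*p)$.

Moments of $w$ are taken under $g_*p$. They measure how well the model covers the tails of the target. If $w$ has a power-law tail, the reciprocal of its critical moment is the Pareto shape parameter used to diagnose variational approximations [14]. Bounded weights mean $q\lesssim g_*p$. The stronger relation $g_*p\asymp q$ says that the model gets the probability of every event right up to one constant factor.

**Definition 2.2.** For $\xi\in[0,\infty)^d$, let $S_k(\xi)$ be the sum of its $k$ largest entries. We say that $\xi$ *weakly majorizes* $\eta$, written $\eta\prec_w\xi$, if $S_k(\eta)\le S_k(\xi)$ for all $k$.

## 3 Tail behavior of Lipschitz maps

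### 3.1 Scale mixtures and tail polytopes

For $a\in[0,\infty)^d$, let $U_a$ be the uniform density on $\mathrm{Box}(a)=\prod_j[-e^{a_j},e^{a_j}]$.

**Definition 3.1.** Let $A$ be a nonnegative $d\times n$ matrix with no zero row or column, and let $\Theta\in\mathbb R^n$ have independent standard exponential entries. Put $p_A=\mathbb E\,U_{A\Theta}$, and let $\mathcal P(A)$ be the set of densities $p\asymp p_A$. The *tail polytope* $K_A$ is the convex hull of the columns of $A$.

Write $|\theta|=\sum_l\theta_l$. Rounding $\Theta$ to the integer lattice changes volumes and probabilities by bounded factors. Hence

$$p_A\asymp\sum_{\theta\in\{0,1,\dots\}^n}e^{-|\theta|}U_{A\theta},\qquad p_A\gtrsim T^{-1}U_{\xi\log T}\quad(\xi\in K_A,\ T\ge1).\tag{1}$$

Adding $t\ge0$ to each entry of $\Theta$ costs a factor $e^{-nt}$ in probability. It multiplies every side of the box by a factor between $e^{t/C}$ and $e^{Ct}$. Hence

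$$p_A(x')\gtrsim(1+|x-x'|)^{-C}p_A(x).\tag{2}$$

The same shift shows that $\mathcal P(A)$ contains the Gaussian scale mixture $X_j=Z_j\prod_lW_l^{A_{jl}}$, where the $Z_j$ are standard normal and the $W_l=e^{\Theta_l}$ are Pareto, all independent.

The product $\prod_j\mathrm{StudentT}(\nu_j)$ corresponds to $A=\mathrm{diag}(1/\nu_j)$. A single column $\xi\in(0,\infty)^d$ gives

$$p_\xi(x)\propto\langle x\rangle_\xi^{-1-S_d(\xi)},\qquad\langle x\rangle_\xi=\max\big(1,|x_1|^{1/\xi_1},\dots,|x_d|^{1/\xi_d}\big).$$

We call the members of $\mathcal P(\xi)$ *anisotropic power laws*. Their $j$th marginal has tail index $1/\xi_j$. The multivariate $t$ with $\nu$ degrees of freedom is the case $\xi_j\equiv1/\nu$.

**Definition 3.2.** The *exchange ratio* of a base $A$ and a target $B$ is

$$\kappa(A,B)=\min_{\eta\in K_B}\ \max_{\xi\in K_A}\ \min_{1\le k\le d}\frac{S_k(\xi)}{S_k(\eta)}.$$

Thus $\kappa\ge1$ exactly when every point of $K_B$ is weakly majorized by some point of $K_A$.

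### 3.2 Failure of insufficiently spread bases

**Theorem 1 (Obstruction).** *Let $p\in\mathcal P(A)$, $q\in\mathcal P(B)$ and $\alpha>1$. If some generator has $\mathbb Ew^\alpha<\infty$, then $\kappa(A,B)\ge1-1/\alpha$. In particular, bounded weights require $\kappa\ge1$.*

The reason is that a Lipschitz map can enlarge the $k$-dimensional shadows of a box only up to a constant times the product of its $k$ longest sides.

*Proof.* A box with sides $s_1\ge\dots\ge s_d$ is covered by $O(s_1\cdots s_k/s_k^k)$ cubes of side $s_k$. So the projection of its image under $g$ onto any $k$ coordinates has $k$-volume $O(s_1\cdots s_k)$.

Suppose that $\kappa<\beta<1-1/\alpha$. Let $\eta$ attain the minimum in Definition 3.2, and put $D=\mathrm{Box}(\eta\log T)$ for large $T$. Let $H$ be the union of the boxes $\mathrm{Box}(A\theta)$ over lattice points with $|\theta|\le\beta^{-1}\log T$. There are $O(\log^nT)$ such boxes, where $n$ is the number of columns of $A$. By (1),

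$$p(H^c)\lesssim T^{-1/\beta}\log^nT.$$

Each of these boxes lies in $\mathrm{Box}(\beta^{-1}\xi\log T)$ for some $\xi\in K_A$, and $S_k(\xi)\le\kappa S_k(\eta)$ for some $k$. Project its image onto the $k$ longest directions of $D$. The shadow estimate shows that the image occupies a fraction

$$O\big(T^{S_k(\xi)/\beta-S_k(\eta)}\big)=O\big(T^{-(1-\kappa/\beta)S_1(\eta)}\big)$$

of $D$. Hence $g(H)$ occupies a fraction $o(1)$ of $D$, and (1) gives $q(g(H)^c)\gtrsim T^{-1}$. Since $g_*p(g(H)^c)\le p(H^c)$, Hölder's inequality yields

$$T^{-1}\lesssim\big(T^{-1/\beta}\log^nT\big)^{1-1/\alpha}.$$

This is false for large $T$. □

### 3.3 A criterion for general fat tails

Call a positive density *locally flat* if $p(x')\lesssim p(x)$ whenever $|x-x'|\le1$. For a finite measure $\mu$, its Lévy concentration function $Q_\mu(r)$ is the supremum of the masses of axis-parallel cubes of side $r$.

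**Definition 3.3.** The base $p$ *outspreads* $q$ *with margin* $G$ if there is $c>0$ for which the following holds whenever $R$ is a large power of two. For every measure $\pi\le q$ carried by $\{R\le|y|_\infty\le2R\}$, there is a measure $\mu\le p$ carried by $\{|x|_\infty\ge cR\}$ with

$$\|\mu\|\ge G(R)\|\pi\|,\qquad Q_\mu(r)\le Q_\pi(r)\quad(1\le r\le R).$$

In words, each part of the target's tail has a counterpart in the base's tail that is no more concentrated at any scale.

**Theorem 2 (General criterion).** *Let $p$ and $q$ be locally flat, with $q(y)\gtrsim(1+|y|)^{-\beta}$ for some $\beta$.*

*(a) If some generator has bounded weights, then $p$ outspreads $q$ with a positive constant margin.*

*(b) If $p$ outspreads $q$ with margin $R^\delta$ for some $\delta>0$, then some generator has bounded weights.*

*Proof.* (a) Suppose that $q\le Cg_*p$ and that $g$ is $L$-Lipschitz in the maximum norm, with $L$ a positive integer. Given $\pi$, put $h=d\pi/d(g_*p)\le C$ and $\mu=(h\circ g)\,p/(CL^d)$. Then $\mu\le p$ and $g_*\mu=\pi/(CL^d)$. The image of a cube of side $r$ is covered by $L^d$ such cubes, so $Q_\mu\le Q_\pi$. Finally, $\mu$ is carried by $\{|x|_\infty\ge(R-|g(0)|_\infty)/L\}$.

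(b) Fix an integer $J\ge4d/\delta$. For a large power of two $R$ and $0\le j\le J$, let $r_j$ be the largest power of two not exceeding $R^{j/J}$. An *$r$-cube* means a half-open dyadic cube of side $r$.

*Step 1: cut the target into uniform pieces.* Restrict $q$ to one of the $R$-cubes in the annulus at radius $R$. Split it by grouping unit cubes whose masses lie in the same dyadic range. Split each resulting part by grouping $r_1$-cubes in the same way, then $r_2$-cubes, and so on. Later splits keep earlier cubes whole.

The lower bound on $q$ leaves $O(\log R)$ ranges at each stage. So there are $O(\log^{J+1}R)$ pieces. For each piece $\pi$ there are numbers $m_0,\dots,m_J$ such that every $r_j$-cube has mass either zero or in $[m_j,2m_j)$. In particular, $m_J\le\|\pi\|<2m_J$ and $Q_\pi(r_j)\lesssim m_j$.

*Step 2: thin the counterpart.* Take $\mu$ from Definition 3.3, and modify it as follows.

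- Restrict it to a bounded set that retains half of its mass.
- In each $r_1$-cube, keep only the heaviest unit cube.
- For $j=1,\dots,J$, keep the heaviest of the $2^d$ parity classes of $r_j$-cubes.
- Multiply it by a small constant times $R^{-d/J}$.

Now distinct $r_j$-cubes of positive mass are at distance at least $r_j$, for $1\le j\le J$. Moreover,

$$\|\mu\|\gtrsim R^{\delta-2d/J}m_J\ge R^{\delta/2}m_J,\qquad\mu(\text{any }r_{j+1}\text{-cube})\le m_j\quad(j<J).\tag{3}$$

*Step 3: separate the pieces.* List all pieces as $\pi_1,\pi_2,\dots$, with nondecreasing radii $R_i$ and counterparts $\mu_i$. Then $i\lesssim\log^{J+2}R_i$. Let piece $i$ claim each $R_i$-cube with probability $i^{-3}$, all choices being independent. Cancel a claim if its cube is within distance $R_{i'}$ of a cube claimed by some piece $i'>i$. A given claim is cancelled with probability $O(\sum_{i'>i}i'^{-3})=O(i^{-2})$.

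Let $Z_i$ be the $\mu_i$-mass claimed by piece $i$. By (3), with $m_J$ referring to this piece,

$$\mathbb EZ_i\gtrsim i^{-3}R_i^{\delta/2}m_J,\qquad\operatorname{Var}Z_i\le2m_J\,\mathbb EZ_i.$$

Chebyshev's inequality gives $\mathbb P(Z_i<\mathbb EZ_i/2)\lesssim i^3R_i^{-\delta/2}$. By Markov's inequality, the cancelled mass exceeds $\mathbb EZ_i/4$ with probability $O(i^{-2})$. Both bounds are summable. By Borel–Cantelli, we can fix an outcome and a large power of two $R_0$ such that every piece with $R_i\ge R_0$ retains mass at least $2^J\|\pi_i\|$.

*Step 4: match the cubes.* Fix such a piece $\pi$, and assign all its retained base mass to its $R$-cube. We descend through $j=J-1,\dots,0$.

Suppose that a target $r_{j+1}$-cube $D$ has received mass at least $2^{j+1}\pi(D)$. Divide that mass into base $r_{j+1}$-cubes. Serve the $r_j$-cubes $D'\subset D$ of positive mass in turn, giving base cubes to $D'$ until it has mass at least $2^j\pi(D')$. By (3), the overshoot is at most $m_j\le\pi(D')$. So $D'$ uses at most $2^{j+1}\pi(D')$, and the supply suffices. Discard what remains.

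At the end, each unit cube $D$ of the piece has received base unit cubes of total $p$-mass at least $q(D)$. Define $g$ on each of them as the translation onto $D$. On $\{|x|_\infty\le cR_0/4\}$ put $g(x)=4x/c$. By local flatness, every extension of $g$ satisfies $q\lesssim g_*p$.

*Step 5: the Lipschitz bound.* Take two points in different unit cubes that serve the same piece. Let $j\in\{1,\dots,J\}$ be largest such that they lie in different $r_j$-cubes. They are at distance at least $r_j$, and their images lie in a single $r_j$-cube.

Points that serve pieces $i<i'$ are at distance at least $R_{i'}$, and their images are at distance $O(R_{i'})$. A point that serves piece $i$ is at distance $\gtrsim R_i$ from the central cube, and the images are at distance $O(R_i)$.

Thus $g$ is Lipschitz where it is defined. A real Lipschitz function on a subset of $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant [12]. Apply this to each coordinate of $g$. □

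For scale mixtures, the criterion shows that Theorem 1 is sharp.

**Theorem 3 (Optimal importance weights).** *Let $p\in\mathcal P(A)$, $q\in\mathcal P(B)$ and $\kappa=\kappa(A,B)$. If $\kappa>1$, some generator has bounded weights. In all cases,*

$$\sup\{\alpha>1:\text{some generator has }\mathbb Ew^\alpha<\infty\}=\begin{cases}1/(1-\kappa),&\kappa<1,\\\infty,&\kappa\ge1.\end{cases}$$

*Proof.* Suppose first that $\kappa>1$. Choose $\varepsilon>0$ with $(1-\varepsilon)\kappa\ge1+\varepsilon$, and then $0<\varepsilon'<\varepsilon\min(1,\min_{K_B}S_1)$. The regularity assumptions of Theorem 2 follow from (2). It remains to check Definition 3.3.

Let $\pi\le q$ be nonzero and carried by the annulus at radius $R$. By (1), we can write $\pi=\sum_\theta\pi_\theta$ with $\pi_\theta\lesssim e^{-|\theta|}U_{B\theta}$. If $B$ has $n$ columns, some $\theta$ satisfies

$$m:=\|\pi_\theta\|\gtrsim(1+|\theta|)^{-n-1}\|\pi\|.$$

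Write $T=e^{|\theta|}$ and $B\theta=\eta\log T$, with $\eta\in K_B$. Then $m\lesssim T^{-1}$. Also $T^{S_1(\eta)}\ge R$, because the box meets the annulus. The number of cubes of side $r$ needed to cover this box is comparable to

$$\mathcal N_r(\eta)=\prod_j\max(1,T^{\eta_j}/r)=\max_{0\le k\le d}T^{S_k(\eta)}r^{-k}.$$

Therefore $Q_\pi(r)\gtrsim m/\mathcal N_r(\eta)$. For $r\le R$, the maximum is attained at some $k\ge1$.

Choose $\xi\in K_A$ with $(1+\varepsilon)\eta\prec_w(1-\varepsilon)\xi$. Take the part of $\mathrm{Box}((1-\varepsilon)\xi\log T)$ where the coordinate along its longest side is at least half its maximum. Let $\mu$ be uniform on this part, with mass $T^{\varepsilon'}m$. For large $R$ we have $\mu\le p$ by (1), and $\mu$ is carried by $\{|x|_\infty\ge R/2\}$. For $1\le r\le R$,

$$Q_\mu(r)\lesssim\frac{T^{\varepsilon'}m}{\mathcal N_r((1-\varepsilon)\xi)}\le T^{\varepsilon'-\varepsilon S_1(\eta)}\frac m{\mathcal N_r(\eta)}.$$

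So $Q_\mu\le Q_\pi$ on this range once $R$ is large. Finally, $\|\mu\|\gtrsim T^{\varepsilon'}(1+\log T)^{-n-1}\|\pi\|$, which gives margin $R^\delta$ for some $\delta>0$. Theorem 2(b) now gives bounded weights.

Next suppose that $\kappa\le1$, and let $0<s<\kappa$. Since $\kappa(A,sB)=\kappa/s>1$, some generator has $g_*p\gtrsim p_{sB}$. The densities $p_B$ and $p_{sB}$ are mixtures of the same family $U_{B\theta}$, with mixing densities $e^{-|\theta|}$ and $s^{-n}e^{-|\theta|/s}$. Hölder's inequality in $\theta$ gives

$$\mathbb Ew^\alpha\lesssim\int p_B^\alpha\,p_{sB}^{1-\alpha}\lesssim\int_{[0,\infty)^n}e^{-|\theta|(\alpha-(\alpha-1)/s)}\,d\theta.\tag{4}$$

This is finite for $1<\alpha<1/(1-s)$. Let $s\uparrow\kappa$. The matching upper bound is Theorem 1. □

### 3.4 Limitations of the theory

- Densities are matched up to constant factors. We do not prove exact equality of the model and the target.
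- The generators above need not be injective. The next section gives invertible maps, but only for targets with a single column.
- For targets with several columns, we do not decide whether bounded weights are possible at $\kappa=1$.
- The constants depend on the dimension. We make no claim about training or about a fixed architecture.

## 4 Folding flows

A generator may lay many sheets of the base over the same region of the target. A flow has to stack them without overlap, and it has to find room for all the space between them. For anisotropic power laws this can be done with no loss in the exponents.

**Theorem 4 (Majorization).** *Let $p\in\mathcal P(A)$, and let $q\in\mathcal P(\eta)$ be an anisotropic power law.*

*(a) Some flow has bounded weights if and only if $\eta\prec_w\xi$ for some $\xi\in K_A$.*

*(b) If $A$ is a single column $\xi$, then some flow satisfies $f_*p\asymp q$ if and only if $\eta\prec_w\xi$.*

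*(c) If $\kappa=\kappa(A,\eta)<1$, there is one flow with $\mathbb Ew^\alpha<\infty$ for every $1<\alpha<1/(1-\kappa)$.*

We build the flow by changing coordinates one at a time. The individual changes are not globally Lipschitz, so we track gradients with respect to the original variable $x$, which we denote by $\nabla$. All changes are locally bi-Lipschitz. The chain rule and the change of variables formula therefore hold almost everywhere, and an almost everywhere bound on the final gradient gives a global Lipschitz bound.

**Definition 4.1.** A *chart* for a density is a locally bi-Lipschitz homeomorphism $x\mapsto(\ell_1,\dots,\ell_d)$ of $\mathbb R^d$ that carries it to a density $\asymp e^{-\sum_j|\ell_j|}$. Put $R=e^{|\ell_1|}$. For $a\ge0$, the coordinate $\ell_j$ is

- *soft of order $a$* if $|\nabla\ell_j|\lesssim R^{-a}$;
- *hard of order $a$* if $|\nabla\ell_j|\lesssim(1+R^ae^{-|\ell_j|})^{-1}$.

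Informally, both kinds of coordinate have width $R^a$. A soft coordinate also decays on that scale, while a hard one may have edges of unit width.

**Lemma 5 (Initial chart).** *Let $\xi_1\ge\dots\ge\xi_k>0$, let $\xi_j=0$ for $j>k$, and let $\beta>0$. The density*

$$\tilde p(x)\propto\langle(x_1,\dots,x_k)\rangle_{(\xi_1,\dots,\xi_k)}^{-1-S_k(\xi)}\prod_{j>k}(1+|x_j|)^{-1-\beta}$$

*has a chart in which each $\ell_j$ is soft of order $\xi_j$.*

*Proof.* Put $G_0=1$. For $j\le k$, put

$$G_j=\max(G_{j-1},|x_j|^{1/\xi_j}),\qquad v_j=x_j/G_{j-1}^{\xi_j},\qquad\beta_j=\frac{1+S_{j-1}(\xi)}{\xi_j}.$$

For $j>k$, put $v_j=x_j$ and $\beta_j=\beta$. Telescoping gives

$$G_k^{-1-S_k(\xi)}\prod_{j\le k}dx_j=\prod_{j\le k}(G_j/G_{j-1})^{-1-S_j(\xi)}dv_j\asymp\prod_{j\le k}(1+|v_j|)^{-1-\beta_j}dv_j.$$

So $\ell_j=\beta_j\operatorname{sgn}(v_j)\log(1+|v_j|)$ defines a chart. It has $R\asymp G_1$ and $|\nabla\ell_1|\lesssim R^{-\xi_1}$.

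For $2\le j\le k$, the ordering of the exponents gives $|\nabla\log G_{j-1}|\lesssim G_{j-1}^{-\xi_j}$. Hence $|\nabla\ell_j|\lesssim G_{j-1}^{-\xi_j}\lesssim R^{-\xi_j}$. For $j>k$ the gradient is bounded. □

We next need a map that turns the Laplace law into a plateau. For $M\ge1$, set

$$\sigma(v)=\operatorname{sgn}(v)(1-e^{-|v|}),\qquad\Lambda_M(v)=M\sigma(v)+\operatorname{sgn}(v)(|v|-\log M)_+,$$

and let $\lambda_M(u)=M^{-1}e^{-(|u|-M)_+}$. Treating $|v|\le\log M$ and $|v|>\log M$ separately gives

$$\partial_v\Lambda_M\asymp1+Me^{-|v|},\qquad|\partial_M\Lambda_M|\le2,\qquad e^{-|v|}\asymp\lambda_M(\Lambda_M(v))\,\partial_v\Lambda_M.\tag{5}$$

The point of $[-M,M]$ nearest to $\Lambda_M(v)$ is within distance $1$ of $M\sigma(v)$. So, for every $\gamma\in[-1,1]$,

$$\frac{e^{-|\Lambda_M(v)-M\gamma|}}{\lambda_M(\Lambda_M(v))}\asymp Me^{-M|\sigma(v)-\gamma|}.\tag{6}$$

**Lemma 6 (Folding).** *Suppose that $\ell_1,\ell_i,\ell_j$ are soft of orders $a_1,a,b$, where $j\notin\{1,i\}$ and $a_1\ge a\ge c\ge b\ge0$. The case $i=1$, $a=a_1$ is allowed. Then $\ell_i$ and $\ell_j$ can be replaced to give a chart in which they are soft of order $a+b-c$ and hard of order $c$, respectively. The other coordinates keep their types and orders.*

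*Proof.* Write $\tau=\ell_i$, $\zeta=\ell_j$, $M=R^{c-b}$ and $N=R^{a-c}$.

*The zigzag.* We divide the $\tau$-axis into cells of length $\asymp1/N$ and at most $1$. We define a continuous function $\gamma$ that maps each cell onto $[-1,1]$, using at most three linear pieces with slopes of size $\asymp N$.

If $i=1$, divide each interval $[n,n+1]$ into $2\lceil e^{(a-c)|n|}\rceil$ equal cells. Let $\gamma$ run linearly from $-1$ to $1$ and back on alternate cells.

If $i\ne1$, the frequency must vary continuously with $\ell_1$. Write $\log_3N=h+\epsilon$, with $h$ an integer and $0\le\epsilon<1$. The cells are $3^{-h}[m,m+1]$ for $m\in\mathbb Z$. For even $m$, let $\gamma$ follow the path

$$-1\to\epsilon\to-\epsilon\to1$$

at constant speed. For odd $m$, use the negative of this path. As $\epsilon\uparrow1$, the pattern becomes the one for $h+1$ with $\epsilon=0$. Hence $\gamma$ is continuous and $|\partial_{\ell_1}\gamma|\lesssim1$.

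*The shear.* Replace $\zeta$ by $v$, where $\Lambda_M(v)=\zeta+M\gamma$. We have

$$|\nabla(\zeta+M\gamma)|+|\nabla M|\lesssim R^{-b}+MNR^{-a}+MR^{-a_1}\lesssim R^{-b}.$$

By (5), $|\nabla v|\lesssim(R^b+R^ce^{-|v|})^{-1}$. This is the bound required of a hard coordinate of order $c$, and it gives $|\nabla\sigma(v)|\lesssim R^{-c}$. By (5) and (6), the factor $e^{-|\zeta|}d\zeta$ in the density becomes comparable to

$$k\,e^{-|v|}dv,\qquad k=Me^{-M|\sigma(v)-\gamma|}.$$

*The rearrangement.* We remove the factor $k$ by moving along the $\tau$-axis. Fix all coordinates other than $\tau$, and let $I=[\tau_0,\tau_1]$ be a cell. On $I$, the function $M$ varies by at most a bounded factor. Substituting $\gamma$ for $\tau$ on each linear piece shows that $\int_Ik\asymp|I|$. Define

$$\tau'=\tau_0+|I|\,\frac{\int_{\tau_0}^\tau k}{\int_Ik}\qquad(\tau\in I).$$

This maps each cell increasingly onto itself, with $\partial_\tau\tau'\asymp k\le M$.

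When $i\ne1$, the definition is continuous as $\epsilon\uparrow1$. Indeed, $M$ does not depend on $\tau$ in that case, so the three subcells carry equal integrals of $k$ in the limit. Since $|\tau'-\tau|\le1$, replacing $\tau$ by $\tau'$ gives a chart.

The derivative of $\log k$ with respect to $\sigma(v)$ is $O(M)$ throughout a cell. When $i\ne1$, so is its derivative with respect to $\ell_1$. The corresponding derivatives of the quotient of integrals are therefore $O(M)$. Hence

$$|\nabla\tau'|\lesssim MR^{-a}+\frac MN\big(R^{-c}+R^{-a_1}\big)\lesssim R^{-(a+b-c)}.$$

If $i=1$, then $R$ changes by a bounded factor, which affects none of the bounds. □

After folding, the mass lies in a horn around the first axis. An anisotropic power law also has fat tails on the hyperplane $y_1=0$. The last step sweeps the horn back and forth across this hyperplane and stacks the passes in the thinnest direction.

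**Lemma 7 (Stacking).** *Let $\eta_1\ge\dots\ge\eta_d>0$. Suppose that $\tilde p$ has a chart in which $\ell_1$ is soft of order $\eta_1$, and $\ell_j$ is hard of order $\eta_j$ for $j\ge2$. Then some flow satisfies $f_*\tilde p\asymp p_\eta$.*

*Proof.* Put $t=\ell_1$, $S=S_d(\eta)$ and $b_j=R^{\eta_j}$. For $j\ge2$, put $z_j=\Lambda_{b_j}(\ell_j)$. By (5), $|\nabla z_j|\lesssim1$, and $(t,z)$ has density comparable to

$$R^{-1-S}\,b_1E,\qquad E=\exp\Big(-\sum_{j\ge2}(|z_j|-b_j)_+\Big).\tag{7}$$

*The sweep.* Let $\Gamma$ interpolate linearly between the values $\Gamma(n)=(-1)^n\max(1,2\eta_1)\,e^{\eta_1|n|}$, $n\in\mathbb Z$. Then $|\Gamma'|\asymp b_1$ and $|b_j'|\le|\Gamma'|/2$. Replace $z$ by $u\in\mathbb R^{d-1}$, where

$$u_1=\Gamma(t)+z_d,\qquad u_j=z_j+z_d\quad(2\le j\le d-1).$$

This preserves volume, and $|\nabla u|\lesssim1$. For fixed $u$, every $z_j$ moves at speed $|\Gamma'|$. So on each interval $[n,n+1]$, every function $\pm z_j-b_j$ is monotone in $t$, with speed $\asymp b_1$.

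*The layers.* Everything is even in $t$ for fixed $u$, so take $t\ge0$. Let $\rho=\langle(u,0)\rangle_\eta$, and note that $|\nabla_u\log\rho|\lesssim\rho^{-\eta_d}$. For $t\in[n,n+1]$, define

$$V=\max(1,\rho/R)^{1+S},\qquad k=b_1EV,\qquad h_n(u,t)=\int_n^tk(u,t')\,dt',$$

and write $h_n(u)=h_n(u,n+1)$. For a large constant $C_0$, we have three estimates.

(i) *If $\rho\ge e^{n+C_0}$, then $k+|\nabla_uk|\lesssim\exp(-\rho^{\eta_d}/3)$.* Some $j<d$ has $|u_j|=\rho^{\eta_j}$. The definition of $u_j$ gives

$$-\log E\ge|u_j|-Ce^{\eta_jn}\ge\rho^{\eta_d}/2.$$

The factor $b_1V$ is bounded by a power of $\rho$, and $|\nabla_u\log k|\lesssim1$.

(ii) *If $\rho\le e^{n+C_0}$, then $k\lesssim b_1$, $h_n(u)\lesssim e^{\eta_dn}$ and $|\nabla_uh_n(u,t)|\lesssim1$.* Here $V\lesssim1$ and $|\nabla_uV|\lesssim e^{-\eta_dn}$. Substituting $z_d$ for $t$ gives $\int_n^{n+1}b_1E\,dt\lesssim e^{\eta_dn}$. Moreover,

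$$|\nabla_uE|\lesssim\sum_{j\ge2}\sum_\pm e^{-(\pm z_j-b_j)}\,\mathbf 1\{\pm z_j>b_j\}.$$

Substituting $\pm z_j-b_j$ for $t$ shows that each term has bounded integral against $b_1\,dt$. The product rule now gives the gradient bound.

(iii) *If $\rho\le e^{n-C_0}$, then $h_n(u)\gtrsim e^{\eta_dn}$.* Here $|u_j|\le e^{\eta_jn}/2$ for all $j<d$. So $z_d$ crosses the whole interval $|z_d|\le e^{\eta_dn}/2$, and $E=1$ while it does so.

*The stack.* Adding the layers directly could accumulate their slopes. We therefore level each layer over its central part. Put

$$\chi_n=\min\big(1,(n-C_0-\log\rho)_+\big),\qquad\omega_n=1-\chi_n+\chi_n\frac{e^{\eta_dn}}{h_n(u)}.$$

By (ii) and (iii), $\omega_n\asymp1$ and $|\nabla_u\omega_n|\lesssim e^{-\eta_dn}$. Define

$$\Psi(u,t)=\sum_{0\le m<n}\omega_mh_m(u)+\omega_nh_n(u,t)\qquad(n\le t\le n+1),$$

and $\Psi(u,-t)=-\Psi(u,t)$. Set $f(x)=(u,\Psi(u,t))$. We have $\partial_t\Psi\asymp k>0$, and $\Psi(u,\cdot)$ is onto by (iii). So $f$ is a locally bi-Lipschitz homeomorphism.

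Consider the $u$-gradients of the complete layers. Those with $m>\log\rho+C_0+1$ equal $e^{\eta_dm}$ and have zero gradient. Those with $m\le\log\rho-C_0$ have bounded total gradient, by (i). Boundedly many layers remain, and each has bounded gradient by (ii). The incomplete layer also has bounded gradient, by (i) and (ii). Thus $|\nabla_u\Psi|\lesssim1$. Since $|\partial_t\Psi|\,|\nabla t|\lesssim b_1R^{-\eta_1}=1$, the map $f$ is Lipschitz.

Finally, (i) and (ii) give $|\Psi|\lesssim R^{\eta_d}$. If $R\ge e^{C_0+2}\rho$, then (iii), applied to the last complete layer, gives $|\Psi|\gtrsim R^{\eta_d}$. Hence $\langle f(x)\rangle_\eta\asymp\max(R,\rho)$. Dividing (7) by $\partial_t\Psi\asymp b_1EV$ shows that the output density is comparable to

$$R^{-1-S}/V=\max(R,\rho)^{-1-S}\asymp p_\eta(f(x)).\qquad\square$$

*Proof of Theorem 4.* Necessity in (a) and (b) follows from Theorem 1.

For sufficiency, let $\eta\prec_w\xi\in K_A$. Permute the base and target coordinates so that both vectors are nonincreasing. By (1) and (2), $p\gtrsim\tilde p$ for the density $\tilde p$ of Lemma 5, provided that $\beta$ is large. In case (b), $p\asymp\tilde p$. It therefore suffices to find a flow with $f_*\tilde p\asymp p_\eta$.

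Lowering the order of a soft coordinate preserves its defining bound. So we may use the chart of Lemma 5 with the orders

$$a_j=\min(S_j(\xi),S_d(\eta))-\min(S_{j-1}(\xi),S_d(\eta)).$$

These are nonincreasing, they weakly majorize $\eta$, and their sum is $S_d(\eta)$.

Suppose that $k\ge2$ soft coordinates remain, with $\ell_1$ first. Suppose also that their orders $a_1\ge\dots\ge a_k$ weakly majorize $(\eta_1,\dots,\eta_k)$ and have the same sum. Then $a_1\ge\eta_k\ge a_k$, so we can choose $i<k$ with $a_i\ge\eta_k\ge a_{i+1}$.

Apply Lemma 6 to these two coordinates, with $c=\eta_k$. One becomes hard of order $\eta_k$. The other stays soft, with order $a_i+a_{i+1}-\eta_k\in[a_{i+1},a_i]$. The new list $a'$ of soft orders is still nonincreasing, with $\ell_1$ first. Its partial sums are unchanged for $m<i$. For $i\le m\le k-1$,

$$S_m(a')=S_{m+1}(a)-\eta_k\ge S_{m+1}(\eta)-\eta_k\ge S_m(\eta),$$

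with equality at $m=k-1$. So the induction continues. After $d-1$ folds and a relabelling of $\ell_2,\dots,\ell_d$, Lemma 7 applies. This proves (a) and (b).

For (c), apply (a) to the target $p_{\kappa\eta}$, and use (4) with $s=\kappa$. □

## 5 Examples

### 5.1 Trading tails between directions

Take an anisotropic power law on $\mathbb R^3$ with tail indices $(1,1,100)$. Since $(\frac23,\frac23,\frac23)\prec_w(1,1,\frac1{100})$, a flow carries it to within constant factors of the trivariate $t$ with $3/2$ degrees of freedom. Every direction of the output has infinite variance.

Conversely, a flow can turn the trivariate Cauchy law into a power law with indices $(1,2,3)$. Tail isotropy is therefore not preserved by invertible Lipschitz maps. The published version of [11] states its isotropy result under the further assumption that the inverse is Lipschitz.

### 5.2 An intermediate obstruction

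Let $\xi=(6,2,2)/12$ and $\eta=(5,4,1)/12$. The base has the heavier radial tail, and the volume exponents agree. However, $S_2(\xi)/S_2(\eta)=8/9$. No generator has a finite weight moment of any order above $9$, and one flow has all moments of order below $9$.

### 5.3 Product bases

For the ATAF base $\prod_j\mathrm{StudentT}(\nu_j)$, the vertex of $K_A$ belonging to $\nu_{\min}$ weakly majorizes the whole polytope. Against a multivariate $t$ target with $\nu$ degrees of freedom,

$$\kappa=\frac{\nu}{d\,\nu_{\min}}.$$

Matching every marginal tail, by taking $\nu_j=\nu$, gives $\kappa=1/d$. For $d\ge3$, no generator then has weights of finite variance.

### 5.4 Why a polytope is needed

Let the base be the product of a Cauchy law and a bivariate $t$ with $4/3$ degrees of freedom. Its polytope consists of the points $(s,\frac34(1-s),\frac34(1-s))$, $0\le s\le1$. The largest values of $S_1,S_2,S_3$ on it are $1$, $1.5$ and $1.5$. Each exceeds the corresponding partial sum of $\eta=(0.9,0.4,0.1)$.

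Nevertheless, bounded weights are impossible. The inequality $S_1\ge0.9$ forces $s\ge0.9$, and then $S_3\le1.05<1.4$. All $d$ inequalities have to hold at one point of the polytope.

## 6 Related work

**Fat tails in flows.** Jaini et al. [8] proved that Lipschitz triangular flows cannot turn light tails into heavy ones. Liang, Hodgkinson and Mahoney [11] refined this to tail parameters and raised the question of anisotropy, which is our starting point. Later work adapts the base to the marginal tails [10], adds a non-Lipschitz final layer [6], or studies the gradients that a pushforward model must have [13]. We know of no earlier necessary and sufficient condition for a Lipschitz flow between two anisotropic power laws.

**Lipschitz transport.** Carlier, Figalli and Santambrogio [3] and Ammari and Figalli [1] extend Caffarelli's contraction theorem to classes of polynomially decaying densities. They give sufficient conditions for the optimal transport map to be Lipschitz. Their transport is exact, and the estimates of [1] are dimension-free. Our results have neither feature, but they characterize existence over all flows.

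**Lipschitz images and majorization.** Keleti, Máthé and Zindulka [9] and Balka and Keleti [2] construct Lipschitz surjections from tree-like subsets when the source has larger dimension than the target. Theorem 2 adapts that idea, together with standard dyadic pigeonholing, to measures with infinitely many competing tail regions. Zigzag folding of a single rectangle is classical, and product inequalities between side lengths appear in Guth's work on maps between rectangles [5]. Section 4 performs such folds at every scale within one homeomorphism, while controlling the density everywhere. Its monotone changes of single coordinates are of Knothe–Rosenblatt type. The induction on exponents is the one used for inverse eigenvalue problems by Horn [7] and by Chan and Li [4].

## 7 Discussion

For the scale mixtures of Definition 3.1, tail polytopes and majorization determine how integrable the importance weights of a Lipschitz model can be. This suggests choosing a base by the coordinates that share each mixing variable, as well as by its marginal tails. Two questions remain open. One is whether flows do as well as generators for targets with several mixing variables. The other is whether the constant factors in Theorem 4(b) can be removed for sufficiently smooth densities.
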